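\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\begin{document}
\title{Probabilistic One-Counter Systems with\\ LimSup and LimInf Objectives:\\
MDPs Can Be Approximated, Games Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Markov decision processes (MDPs) and turn-based stochastic games with
finite control, rational probabilities, and one unbounded counter with zero
tests. For MDPs, we show that the values of limsup and liminf objectives, with
rational rewards on control states, can be computed to any precision. We also
show that it is decidable whether a reachability objective has value~1. This
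settles the approximation problem and the limit-sure problem for selective
termination in one-counter MDPs. We give no complexity bounds for these
algorithms. For two-player games, we show that approximation is impossible:
for every $0<\eps<1/2$, no algorithm distinguishes value at most $\eps$ from
value at least $1-\eps$, even for selective termination.
\end{abstract}

\section{Introduction}

A \emph{one-counter stochastic game} is a turn-based stochastic game whose
state consists of a control state, taken from a finite set, and a nonnegative
counter. A move changes the counter by at most one, and the available moves may
depend on whether the counter is zero. With a single player we obtain a
\emph{one-counter MDP}, the controlled form of a discrete-time
quasi-birth-death process. Every control state has a reward. The \emph{limsup}
objective pays the largest reward that is seen infinitely often, and the
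\emph{liminf} objective pays the smallest.

Chatterjee and Henzinger~\cite{CH08} solved finite MDPs with these objectives
in two stages. A qualitative analysis finds the rewards that can be secured
with probability~1, and a linear program finds the best way of reaching them.
This gives polynomial time for MDPs and NP $\cap$ coNP for games. Values still
exist on infinite state spaces~\cite{MS96}, and we ask whether they can be
computed once a counter is added.

Both stages then meet open problems about \emph{selective termination}, the
objective of reaching counter value zero, for the first time, in a given set of
control states. The first stage must decide whether this objective has value~1.
This \emph{limit-sure} problem was left open in~\cite{BBEKW10}. The second
stage must approximate its value, which was left open in~\cite{BBEK13}. The
difficulty is that a player may be able to repeat an experiment from any
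counter value. What matters is then the ratio of two probabilities, both of
which may be exponentially small in the counter. Truncating the counter
therefore comes with no evident error bound.

We prove the following results.
\begin{enumerate}
\item In one-counter MDPs, it is decidable whether a reachability objective has
value~1 (Theorem~\ref{thm:one}).
\item In one-counter MDPs, the values of limsup and liminf objectives can be
computed to any precision. The same holds for every rational payoff that
depends only on the set of control states visited infinitely often, and so for
parity objectives and selective termination (Theorem~\ref{thm:approx}).
\item In one-counter games, the value of selective termination admits no
nontrivial approximation. Neither do the values of limsup and liminf objectives
with rewards in $\{0,1\}$ (Theorem~\ref{thm:games}).
\end{enumerate}
We make no claim about running times, or about exact comparison of a value with
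a threshold below~1.

The first two results rest on one structural fact
(Theorem~\ref{thm:density}). The value of a stopping problem in a one-counter
MDP is the infimum of superharmonic functions that, for large counter values,
are exponential polynomials on each residue class. Such functions are finite
certificates for upper bounds. The proof uses that a sum of superharmonic
functions is superharmonic. This fails for games, and there the exponentially
small probabilities can simulate a two-counter machine robustly.

\para{Related work.}
Br\'azdil et al.~\cite{BBEKW10} showed that \emph{almost-sure} selective
termination in one-counter MDPs is PSPACE-hard and in EXPTIME. Since optimal
strategies need not exist, this does not decide whether the value is~1. For
termination in an arbitrary control state, the qualitative problems for games
were solved in~\cite{BBE10}, and values were approximated in~\cite{BBEK13}.
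Dantam and Mayr~\cite{DM23} approximated energy-parity values in games. These
objectives do not distinguish the control states in which the counter reaches
zero, and Theorem~\ref{thm:games} shows that for games this matters.
Ajdar\'ow et al.~\cite{AMNR25} treat selective termination for restricted
classes of strategies. Exact threshold problems for one-counter MDPs are
Positivity-hard~\cite{PB24}, and for general recursive MDPs even approximation
is undecidable~\cite{EY15}.

Several of our tools are classical. Lemma~\ref{lem:min} adapts Blackwell's use
of rational functions of the discount factor~\cite{Bla62}. Asymptotics of
nonnegative dynamic programming recursions were studied by Zijm~\cite{Zij87};
here the solutions change sign and the counter moves in both directions. The
two-stage reduction in Section~\ref{sec:limsup} follows~\cite{CH08}. Amplifying
tiny probabilities by restarting is familiar from probabilistic
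automata~\cite{CL89}.

\section{Definitions}

\para{One-counter games.}
A one-counter game has a finite set $Q$ of control states, each owned by
player~1 or player~2. Every control state has a nonempty finite set of
\emph{positive actions}, which are rational distributions on
$Q\times\{-1,0,1\}$, and a nonempty finite set of \emph{zero actions}, which
are rational distributions on $Q\times\{0,1\}$. A \emph{configuration} is a
pair $v=(q,n)\in Q\times\N$. Its \emph{level} is $|v|=n$, and $v+j$ denotes
$(q,n+j)$. At $v$, the owner of $q$ picks a positive action if $n>0$ and a zero
action if $n=0$. A pair $(q',d)$ is drawn, and the play moves to $(q',n+d)$. We
regard an action $a$ at $v$ as a distribution on configurations, and write
$a\cdot u=\sum_{v'}a(v')u(v')$. The game is an MDP if player~1 owns all control
states.

\para{Objectives and values.}
Strategies may use the whole history and may randomize. Let $\Inf$ be the set
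of control states that a play visits infinitely often. A \emph{Muller payoff}
is a map $\Phi:2^Q\to[0,1]\cap\mathbb Q$, and it pays $\Phi(\Inf)$. After
rescaling a rational reward function $r$, the limsup and liminf objectives are
the cases $\Phi(A)=\max r(A)$ and $\Phi(A)=\min r(A)$. A \emph{reachability}
objective pays~1 if the play visits a target $T\subseteq Q\times\{0\}$. It is
\emph{selective termination} if all configurations of level~0 are absorbing.
Reaching a control state at an arbitrary level reduces to this form of
reachability by emptying the counter. Reachability is both a limsup and a
liminf objective, by adding an absorbing state with reward~1. The value
$\val(v)$ is the supremum of the expected payoffs that player~1 can guarantee
from~$v$.

\para{Superharmonic functions.}
In an MDP, $u$ is \emph{superharmonic} at $v$ if $u(v)\ge a\cdot u$ for all
actions $a$ at $v$. The difference $u(v)-a\cdot u$ is the \emph{slack} of $a$,
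and $a$ is \emph{tight} if its slack is zero. Superharmonicity is preserved by
sums, minima, and concave increasing maps. A function $\rho$ with values in
$[0,1]$ has a least superharmonic majorant $\hat\rho$. It is the increasing
limit of the iterates of $u\mapsto\max(\rho,\max_a a\cdot u)$, started from
$\rho$. For $\rho=\one_T$ it is the reachability value.

\para{Simple functions.}
An object is \emph{$L$-periodic} if it is invariant under $v\mapsto v+L$. An
\emph{$L$-type} is a set $\{(q,n): n\equiv i \pmod L\}$. ``At high levels''
means at all sufficiently large levels. Limits and the symbols $O,o,\asymp$
refer to $|v|\to\infty$. In formulas, $n$ stands for $|v|$, and $\kappa,K$ are
positive constants that may change from line to line.

A function is \emph{simple} if, for some $L$, it has the form
\[
c+p_1(n)\lambda_1^n+p_2(n)\lambda_2^n,\qquad 0<\lambda_1,\lambda_2<1,
\]
at high levels of each $L$-type. Here $p_1,p_2$ are real polynomials, and all
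the data may depend on the type. Its \emph{size} is the maximum of $L$ and the
degrees. A linear combination of such expressions eventually has the sign of
its dominant term. Hence simple functions are closed under translations, finite
minima, and piecewise-linear maps. A \emph{scale} is a function
$\sigma=n^k\lambda^n$ with $k\in\N$ and $0<\lambda<1$. Scales are totally
ordered by growth.

\section{The Computability of Values in One-Counter Systems}

Sections~\ref{sec:basic} and~\ref{sec:structure} analyze solutions of the
optimality equation that tend to zero. Section~\ref{sec:density} derives the
certificates. The remaining subsections prove the three results.

\subsection{Basic results on periodic systems}\label{sec:basic}

\para{Systems.}
A \emph{system} consists of a set $V\subseteq Q\times\Z$, for some finite $Q$,
and a nonempty finite set of actions at each $v\in V$. An action at $v$ is a
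\emph{sub}probability distribution on the configurations of $V$ whose levels
differ from $|v|$ by at most one. The elements of its support are
\emph{successors} of $v$. The whole structure is $L$-periodic for some $L$. We
require that there is no \emph{trap}, that is, no nonempty finite set $C$ in
which every configuration has an action with $a(C)=1$. The \emph{width} is the
largest number of configurations on one level.

A function $u$ is a \emph{supersolution} at $v$ if $u(v)\ge\max_a a\cdot u$, a
\emph{subsolution} if $u(v)\le\max_a a\cdot u$, and a \emph{solution} if it is
both.

\begin{lemma}[Comparison]\label{lem:comp}
Let $R$ be a set of configurations whose levels are bounded below. Let $u$ be a
subsolution and $y$ a supersolution on $R$. If $u\le y$ at all successors of
$R$ outside $R$, and $\limsup(u-y)\le0$ on $R$, then $u\le y$ on $R$.
\end{lemma}
\begin{proof}
Otherwise $u-y$ attains a positive maximum on a finite set $C\subseteq R$. Each
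$v\in C$ has an action with $(u-y)(v)\le a\cdot(u-y)$. This forces $a(C)=1$, so
$C$ is a trap. \qed
\end{proof}

For an action $a$ at $v$, put $d=|v'|-|v|$ and
\[
a_\lambda B=\sum_{v'}a(v')\lambda^{d}B(v'),\qquad
a'_\lambda B=\sum_{v'}a(v')\,d\,\lambda^{d}B(v').
\]
Let $B,C$ be periodic and let $f$ be smooth. By Taylor's formula, the slack of
$a$ for the function $\lambda^n(f(n)B+f'(n)C)$ is $\lambda^n$ times
\begin{equation}\label{eq:slack}
f(n)\bigl(B(v)-a_\lambda B\bigr)
+f'(n)\bigl(C(v)-a_\lambda C-a'_\lambda B\bigr)
+O\Bigl(\max_{|t-n|\le1}|f''(t)|\Bigr).
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $0<\lambda<1$. Let $H$ be periodic, positive on a set $R$, and zero
elsewhere. Let $\mathcal A$ be a periodic set of actions at configurations
$v\in R$, each satisfying $a_\lambda H\le H(v)$. For every $k\in\N$ there is a
simple function $G_k$, zero off $R$ and asymptotic to $n^k\lambda^nH$ on $R$,
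for which the actions of $\mathcal A$ have the following slack at high levels:
at least $\kappa n^{k-1}\lambda^n$ if $k\ge1$, and at least
$\kappa(\lambda\theta)^n$ if $k=0$. Here $\theta<1$ may be taken arbitrarily
close to~$1$.
\end{lemma}
\begin{proof}
Consider the actions of $\mathcal A$ with $a_\lambda H=H(v)$. For these,
$\hat a(v')=a(v')\lambda^dH(v')/H(v)$ is a probability distribution on $R$. We
claim that some periodic $\phi$ satisfies
$\phi(v)>\sum_{v'}\hat a(v')(\phi(v')+d)$ for all of them.

If not, linear programming duality gives a distribution on these actions that
is stationary for the transitions $\hat a$ between types, and under which the
mean of $d$ is nonnegative. Since $a$ has mass at most~1,
\[
0\le\sum_{v'}\hat a(v')\log\frac{\hat a(v')}{a(v')}
=\sum_{v'}\hat a(v')\bigl(d\log\lambda+\log H(v')-\log H(v)\bigr),
\]
with equality only if $\hat a=a$. On averaging, the terms with $H$ cancel and
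the right side becomes nonpositive. So $\hat a=a$ for all actions in the
support of the stationary distribution. These actions have mass~1, stay within
the types of that support, and preserve $\lambda^nH$. A level set of
$\lambda^nH$ in those types is finite, so it is a trap. This proves the claim.

Put $C=H\phi$ and $G_k=\lambda^n(fH+f'C)$, where $f=n^k$ if $k\ge1$ and
$f=1-\theta^n$ if $k=0$. For each action of $\mathcal A$, either the first
bracket in~\eqref{eq:slack} is positive, or it is zero and the second is
positive. The error term is $o(f')$ if $k\ge1$. If $k=0$, it is an arbitrarily
small multiple of $f'$ when $\theta$ is close to~1. \qed
\end{proof}

\para{Limits.}
Let $\sigma=n^k\lambda^n$ and $u=O(\sigma)$. An \emph{$L$-limit} of $u/\sigma$
is a pointwise limit $B$ of the functions $v\mapsto(u/\sigma)(v+N_j)$, where
the $N_j\to\infty$ are multiples of $L$. If $u$ is a solution or supersolution
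at high levels of an $L$-periodic set, then so is $\lambda^nB$ on the whole
set.

\begin{lemma}\label{lem:lift}
Let $\sigma=n^k\lambda^n$, and let $R$ be $L$-periodic. Let $u=O(\sigma)$ be a
supersolution at high levels of $R$, and let $u$ be simple and $o(\sigma)$ off
$R$. Let $B$ be an $L$-periodic $L$-limit of $u/\sigma$. Let $H$ be periodic,
positive on $R$, and zero elsewhere, and suppose that $\lambda^n(B+H)$ is a
supersolution on $R$.
\begin{enumerate}
\item For $0<\delta<1$ there is a simple $y$ that equals $u$ off $R$, is a
supersolution at high levels of $R$, and satisfies
$y/\sigma-(B+\delta H)\to0$.
\item Suppose $B=0$ and $k\ge1$. If $x\to0$ is a subsolution at high levels of
$R$, and $x\le u$ at high levels off $R$, then $x\le K\sigma/n$ at high levels
of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $L$ by a common period of all the data. After passing to a subsequence
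and subtracting a constant, the $N_j$ that define $B$ are still multiples of
$L$. Let $\mathcal A$ be the set of actions at $R$ with $a_\lambda B=B(v)$. They
satisfy the hypothesis of Lemma~\ref{lem:barrier}. All other actions at $R$
have positive slack for $\lambda^n(B+\delta H)$. So in part~1 they hold at high
levels for any $y$ with the stated leading term. If $k=0$, take
$y=\lambda^nB+\delta G_0$ on $R$, with $\theta$ so close to~1 that
$u=o((\lambda\theta)^n)$ off $R$.

Let $k\ge1$. Off $R$ we have $\lambda^{-n}u=kn^{k-1}D+o(n^{k-1})$ for a
periodic $D$. We claim that $D$ extends periodically to $R$ so that
\begin{equation}\label{eq:corr}
D(v)-a_\lambda D-a'_\lambda B\ge0\qquad\text{for all }a\in\mathcal A.
\end{equation}
Put
\[
S_j(v)=\sum_{0\le i<N_j/L}(\lambda^{-n}u)(v+iL),\qquad
D_j(v)=L\,S_j(v)/N_j^k-|v|B(v).
\]
Fix a high-level representative $v$ of each type. For $v\in R$, summing the
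supersolution inequalities gives $S_j(v)\ge a_\lambda S_j$. So $D_j$
satisfies~\eqref{eq:corr} at $v$. We also have
$S_j(v+L)-S_j(v)=N_j^k(B(v)+o(1))$, so $D_j(v+L)-D_j(v)\to0$. Off $R$ we have
$D_j\to D$. Hence the finite linear system that expresses the claim is feasible
up to arbitrarily small errors. It is therefore feasible.

Let $y_0=\lambda^n(n^kB+kn^{k-1}D)$ on $R$, and $y_0=u$ off $R$.
By~\eqref{eq:slack}, the slack of $y_0$ on $\mathcal A$ is at least
$-O(n^{k-2}\lambda^n)$ if $k\ge2$. If $k=1$, it is at least
$-O(\lambda_1^n)$ for some $\lambda_1<\lambda$. Thus $y_0+\delta G_k$ proves
part~1.

If $B=0$, then $\mathcal A$ contains all actions at $R$. For all large $K$, the
function $y_0+KG_{k-1}$ is a supersolution on $R$ above one fixed level. Choose
$K$ so that it dominates $x$ on that level, and apply Lemma~\ref{lem:comp}.
\qed
\end{proof}

The next lemma will control the negative part of a solution.

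\begin{lemma}\label{lem:min}
Let $z\ge0$ tend to $0$ and satisfy $z(v)=\min_a a\cdot z$ at high levels.
Either $z=0$ at high levels, or there are a scale $\sigma$ and a nonempty
periodic set $M$ such that $z\asymp\sigma$ on $M$ and $z=o(\sigma)$ off $M$.
The period of $M$ and the degree of $\sigma$ are computably bounded in the
period and width of the system.
\end{lemma}
\begin{proof}
The function $-z$ is a solution, so Lemma~\ref{lem:comp} compares multiples of
its translates. The support of $z$ looks the same on two high levels $N$ and
$N+iL$ with $1\le i\le2^{\text{width}}$. By comparison, $z(v+iL)\asymp z(v)$.
Replace $L$ by $iL$ and delete the types on which $z$ vanishes from level $N$
on. Suppose that $m\ge1$ types remain.

Since $z\to0$, some multiple $L'$ of $L$ satisfies $z(v+L')\le z(v)/2$ on level
$N$. By comparison this holds at all higher levels. So
$\lambda=\limsup z(v)^{1/|v|}$ lies in $(0,1)$.

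For $1<t<1/\lambda$, iterate the map $U\mapsto1+\min_a a_{1/t}U$ on periodic
functions, starting from~0. The iterates increase. If they were unbounded,
their normalizations would accumulate at a nonzero $\hat U\ge0$ with
$\hat U(v)\le a_{1/t}\hat U$ for all $a$. Comparison would give
$z\ge\kappa t^{-n}\hat U$, contrary to $1/t>\lambda$. So the iterates converge
to a fixed point $U(t)$.

Some choice $\pi$ of one action per type attains the minima along a sequence
$t_j\uparrow1/\lambda$. Let $P(t)$ be the matrix of $\pi_{1/t}$. Then $P(t_j)$
has spectral radius below~1, and $U(t_j)=\Psi(t_j)$ for the vector of rational
functions $\Psi=(I-P(t))^{-1}\one$. On the annulus $t_1<|t|<1/\lambda$,
\[
\Psi_\tau(t)=\sum_{i\in\Z}g_\tau(i)\,t^i,
\]
where $g_\tau(i)$ is the expected number of visits, under $\pi$ from type
$\tau$, to the level $i$ below the start.

Since $z\le\pi\cdot z$ and $z\to0$, the value $z(v)$ is at most $K$ times the
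probability of hitting level $N$. So $z(v)\le Kg_\tau(|v|-N)$. The coefficients
$g_\tau(i)$ are nonnegative, so no pole of $\Psi_\tau$ on the circle
$|t|=1/\lambda$ has higher order than the pole at $1/\lambda$. If that order is
$k_\tau+1\ge1$, then $z=O(n^{k_\tau}\lambda^n)$ on $\tau$. If there is no pole,
then $z$ is exponentially smaller than $\lambda^n$ on $\tau$. By the definition
of $\lambda$, some type has a pole. Let $k=\max k_\tau$, which is less than
$2m$, and let $M$ consist of the types with $k_\tau=k$.

For the lower bound, define on each type $\tau$
\[
y(v)=-\mathrm{Res}_{t=1/\lambda}\,\Psi_\tau(t)\,t^{-|v|-1}.
\]
This is $\lambda^n$ times a polynomial of degree $k_\tau$ with positive leading
coefficient, or zero if there is no pole. For an action $a$ at $\tau$, the same
transform sends $1+a_{1/t}\Psi-\Psi_\tau$ to $a\cdot y-y(v)$. That rational
function is nonnegative at every $t_j$. So $y(v)\le a\cdot y$ at high levels,
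for all $a$. Comparison gives $z\ge\kappa y$. \qed
\end{proof}

\begin{lemma}\label{lem:per}
Let $\sigma=n^k\lambda^n$, and let $M$ be a possibly empty $L$-periodic set.
Let $x$ be a solution and $x'\ge x$ a supersolution at high levels, both
$O(\sigma)$. Suppose that $x'-x\ge\kappa\sigma$ on $M$ and $x\ge-o(\sigma)$ off
$M$. Then every $L$-limit of $x/\sigma$ has period $L'=L\cdot m!$, where $m$ is
the number of $L$-types.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of $L$-limits. It is compact and invariant under
translation by $\pm L$. Each $w\in\Omega$ is nonnegative off $M$, and
$\lambda^nw$ is a solution. Taking a limit of $(x'-x)/\sigma$ along a
subsequence gives a uniformly bounded $h\ge0$ such that $h\ge\kappa$ on $M$ and
$\lambda^n(w+h)$ is a supersolution.

\emph{Stability.}
Let $R$ consist of $M$ and the types on which some element of $\Omega$ is
nonzero. Some finite sum $\psi$ of elements of $\Omega$ is positive at every
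configuration of $R\setminus M$ on level~0. For a small fixed $\delta'>0$, the
function $h+\delta'\psi$ is bounded away from zero on that level of $R$,
uniformly in $w$. For $0<\delta\le1$, the function
$\lambda^n(w+\delta(h+\delta'\psi))$ is a supersolution. By comparison, for
every $\eps>0$ there is $\eta>0$ with the following property: two elements of
$\Omega$ that are $\eta$-close on level~0 are $\eps$-close on all levels
$\ge0$.

\emph{Almost periodicity.}
Take sufficiently many translates of $w\in\Omega$ by multiples of $L$. For each
$i$, two of them are $\eta$-close on level $-iL$. One pair occurs for
infinitely many $i$, and this pair is $\eps$-close everywhere. So the
translates of $w$ are totally bounded in the supremum norm. In other words, $w$
is almost periodic on each type.

Let $A$ be the $L$-periodic function formed by the means of $w$ on the types. A
nonnegative almost periodic sequence with mean zero vanishes. Hence $w=0$
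outside $R_w=M\cup\{A>0\}$. Also, an action that is tight for $\lambda^nA$ is
tight for $\lambda^nw$ at all its translates. Below, ``tight for $w$'' and
``tight for $A$'' refer to these two functions.

\emph{Periodicity.}
Choose $\delta>0$ so that $W=(h+\delta A)\one_{R_w}$ is bounded away from zero
on $R_w$. Put $D(v)=w(v)-w(v+L')$. If $a$ is an action at $v\in R_w$ that is
tight for $w$, then
\[
D(v)\le a_\lambda D,\qquad
a_\lambda W\le W(v)-\delta\bigl(A(v)-a_\lambda A\bigr).
\]
Suppose that $\mu=\sup_{R_w}D/W$ is positive. Passing to a limit of translates
of $(w,h)$, which does not change $A$, we may assume that the supremum is
attained. At a maximizer, the two inequalities show that every action tight for
$w$ is tight for $A$. They also show that it has a successor in $R_w$, and that
all its successors in $R_w$ are maximizers.

On each type that contains a maximizer, fix an action $\pi$ that is tight for
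$A$. These types are closed under taking $\pi$-successors in $R_w$. Let $C$ be
a bottom strongly connected set of them. On $C$ we have $w=\pi_\lambda w$.
Averaging translates of $W$ gives a positive $L$-periodic $\bar W$ on $C$ with
$\pi_\lambda\bar W\le\bar W$. So $w/\bar W$ is a bounded harmonic function of
the substochastic chain on $C$ with transitions
$\pi(v')\lambda^d\bar W(v')/\bar W(v)$.

If this chain loses mass, then $w=0$ on $C$, which contradicts $\mu>0$. So it
is stochastic. If every cycle of types had displacement zero, then
$\lambda^n\bar W$ would be a positive $\pi$-harmonic function on a finite
strongly connected set. By the maximum principle, that set would be a trap.
Hence some simple cycle, through a type $\tau$, has displacement $p\ne0$, and
$|p|\le m$.

Observed at its visits to $\tau$, the chain is a random walk on $L\Z$ that has
$p$ as a possible step. By the Choquet--Deny theorem~\cite{CD60}, bounded
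harmonic functions of such a walk are $p$-periodic. So $D=0$ on $\tau$,
although $\tau$ contains a maximizer. This contradiction shows that $D\le0$.
Since $D$ has mean zero, $D=0$. \qed
\end{proof}

We also use the following consequence of Lemma~\ref{lem:comp}.
\begin{quote}
$(*)$ If $w\ne0$ is periodic and $\lambda^nw$ is a solution, then the support
of $w$ meets every level.
\end{quote}
Indeed, if $w$ vanishes on one level, then it vanishes above that level.

\subsection{Simple supersolutions}\label{sec:structure}

A family $(x^s)_{s\in I}$, indexed by an open interval, is \emph{admissible} if
there is a level $N$ with the following properties. Each $x^s$ is a solution
above $N$ and tends to~0. For all $s<s'$ there is $\kappa>0$ such that
\[
x^{s'}-x^s\ge\kappa|x^s|\qquad\text{on all levels}\ge N.
\]
Using $|x^{s'}|$ on the right gives an equivalent condition.

\begin{lemma}\label{lem:structure}
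For every admissible family there are a nonempty open interval $J\subseteq I$
and a period $L^*$ such that the following hold.
\begin{enumerate}
\item[(a)] On each $L^*$-type, either every $x^s$ with $s\in J$ vanishes at
high levels, or there is one scale $\sigma$ with $|x^s|\asymp\sigma$ for all
$s\in J$.
\item[(b)] For all $s<s'$ in $J$ there is a simple $y$ that, at high levels, is
a supersolution and satisfies $x^s\le y\le x^{s'}$.
\end{enumerate}
The period $L^*$, the degrees in (a), and the size of $y$ are computably
bounded in the period and width of the system.
\end{lemma}

\para{Informal description.}
We find the largest scale that occurs in the family. The configurations on
smaller scales form a narrower system, which is handled by induction.
Lemmas~\ref{lem:lift} and~\ref{lem:per} then handle the largest scale.

\begin{proof}
We use lexicographic induction on the width and the number of types. The empty
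system is trivial. We shrink $J$ whenever this is needed to make finitely many
properties, each monotone in $s$, independent of $s$.

\emph{Step 0: a lower bound.}
Shrink $J$ so that the signs of $x^s$ on level $N$ are independent of $s$. Let
$z$ be the least nonnegative solution of $z=\min_a a\cdot z$ above $N$ that
equals $\one_{\{x^s\ne0\}}$ on level $N$. For $s<s'$, the difference
$h=x^{s'}-x^s$ satisfies $h\ge\min_a a\cdot h$, as one sees from an action
tight for $x^s$. So $h\ge\kappa z$, and $z\to0$. By comparison we obtain the
second half of
\begin{equation}\label{eq:z}
x^{s'}-x^s\ge\kappa z,\qquad x^s\ge-Kz.
\end{equation}
Let $\sigma_z$ and $M_z$ be given by Lemma~\ref{lem:min}. Put $\sigma_z=0$ if
$z$ vanishes at high levels.

\emph{Step 1: the largest scale.}
We show that, after shrinking $J$, either all $x^s$ vanish at high levels, or
there is a scale $\sigma$ such that every $x^s$ is $O(\sigma)$ and none is
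$o(\sigma)$. In the first case we are done, with $y=0$.

Consider the graph on the $L$-types formed by all actions, for the original
period $L$. Let $F$ be a strongly connected component with no incoming edges.
The induction hypothesis applies to $V\setminus F$. Let $\sigma_1$ be the
largest among $\sigma_z$ and the scales it provides, or 0 if there are none.
Then $x^s=O(\sigma_1)$ off $F$, and $x^s\ge-O(\sigma_1)$ everywhere.

If some $x^s$ is $O(\sigma_1)$, then so are those with smaller $s$. If
$\sigma_1=0$, they vanish at high levels. Otherwise we can take
$\sigma=\sigma_1$, by (a) and~\eqref{eq:z}. So assume that no $x^s$ is
$O(\sigma_1)$. If $\sigma_1\ne0$, write $\sigma_1=n^{k}\lambda_1^n$.

Let $\Theta$ be the set of $\theta\in(0,1]$ for which some $L$-periodic $H$,
positive on $F$ and zero elsewhere, makes $\theta^nH$ a supersolution on $F$.
The set $\Theta$ contains~1. It is closed in $(0,1]$, because strong
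connectivity bounds the ratios of the entries of $H$. If $F$ has no cycle of
negative displacement, then $\Theta=(0,1]$: take $H=\theta^\phi$, where
$d+\phi(v')-\phi(v)\ge0$ on all edges. If $F$ has such a cycle, then $\Theta$
is bounded away from~0.

Suppose that $\sigma_1=0$ and there is no negative cycle. Paths in $F$ then
descend by a bounded amount. Comparison with~0, on the configurations reachable
in $F$ from a high one, shows that $x^s$ vanishes at high levels. This
contradicts our assumption. Two cases remain.

\emph{Case 1: $\sigma_1\ne0$ and $\lambda_1\in\Theta$.}
Apply Lemma~\ref{lem:barrier} to all actions at $F$. The slack of $KG_{k+1}$
absorbs the successors outside $F$, so comparison gives $x^s=O(n\sigma_1)$.
Suppose that some $x^{s'}$ is $o(n\sigma_1)$, and take $s<s'$. Let $u$ equal
$x^{s'}$ on $F$. Off $F$, let $u$ be a simple function between $x^s$ and
$x^{s'}$. Lemma~\ref{lem:lift}(2) gives $x^s=O(\sigma_1)$, a contradiction. So
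$\sigma=n\sigma_1$ works.

\emph{Case 2: $F$ has a negative cycle, and $\sigma_1=0$ or
$\lambda_1\notin\Theta$.}
Put $\lambda_1=0$ if $\sigma_1=0$. Let $\lambda$ be the least element of
$\Theta$ above $\lambda_1$. Fix $\theta_0\in(\lambda_1,\lambda)$ and $e>0$ with
$\theta_0^{1+e}>\lambda_1$. Let $\theta\in[\theta_0,\lambda)$.

The map $H\mapsto\max_a a_\theta H$, on the types of $F$, is monotone and
homogeneous and has a strongly connected graph. It therefore has a positive
eigenvector $H_\theta$~\cite{GG04}. We may normalize so that
$\kappa\le H_\theta\le1$, uniformly in $\theta$. The eigenvalue exceeds~1,
since $\theta\notin\Theta$. Extended by zero, $\theta^nH_\theta$ is thus a
subsolution on $F$.

Choose $v\in F$ of high level at which $x^s(v)/\sigma_1(|v|)$ is very large, or
just $x^s(v)>0$ if $\sigma_1=0$. Let $C$ be the connected component of $v$
among the configurations of $F$. Because of the negative cycle, there is a
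level $N'$, at bounded distance above $v$, from all of whose configurations in
$C$ there is a path of bounded length to $v$. So $x^s\ge2b$ on level $N'$ of
$C$, where $b>0$ and $b/\sigma_1(N')$ is as large as we wish.

Put $u=\theta^{n-N'}H_\theta$ and $g(t)=t+t^{1+e}$. At a configuration of $C$,
take an action with $a\cdot u\ge u$, and let $p=a(F)$. Jensen's inequality
gives
\[
a\cdot g(u)\ge p\,g(u/p)=g(u)+(p^{-e}-1)\,u^{1+e}.
\]
If $p=1$, there are no successors outside $F$. If $p<1$ and $\sigma_1\neq0$,
the last term is at least $\kappa\sigma_1(n)/\sigma_1(N')$, uniformly in
$\theta$ and $N'$. So the function equal to $b\,g(u)$ on $C$ and to $x^s$
elsewhere is a subsolution on $C$ above $N'$.

Comparison gives $x^s\ge bu$ on $C$. Letting $\theta\uparrow\lambda$, we get
$x^s\ge\kappa\lambda^n$ on $C$. In particular $\lambda<1$. Comparison with
$KG_0$, at rate $\lambda$, gives $x^s=O(\lambda^n)$. So $\sigma=\lambda^n$
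works.

\emph{Step 2: convergence on the largest scale.}
Write $\sigma=n^k\lambda^n$ and $X^s=x^s/\sigma$. Put $M=M_z$ if
$\sigma=\sigma_z$, and $M=\emptyset$ otherwise. Let $L_1$ be a common period of
$M$ and the system. By~\eqref{eq:z} and Lemma~\ref{lem:per}, all $L_1$-limits
of all $X^s$ have one period $L_2$, a multiple of $L_1$.

After shrinking $J$, the union $V_1$ of the $L_1$-types on which $X^s\to0$ is
independent of $s$ and disjoint from $M$. By $(*)$, the set $R=V\setminus V_1$
meets every level. Let $a$ be an action at $V_1$. If $a$ has a successor in
$M$, then for $s<s'$ and at high levels,
\begin{equation}\label{eq:guard}
a\cdot x^s\le a\cdot x^{s'}-\kappa\sigma\le o(\sigma)-\kappa\sigma .
\end{equation}
So $a$ is not tight at high levels. By monotonicity in $s$, the threshold is
uniform on a smaller interval. If $a$ has no successor in $M$, then
$X^s\ge-o(1)$ at all its successors, and their weighted sum is at most $o(1)$.
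So they all lie in $V_1$. Thus $V_1$, with the actions supported in it, is a
narrower system on which the family is admissible. Apply the induction
hypothesis to it.

We claim that on every $L_2$-type,
\begin{equation}\label{eq:conv}
\limsup X^s\le\liminf X^{s_1}\qquad\text{for all }s<s_1\text{ in }J.
\end{equation}
Let $B$ be any $L_2$-limit of $X^{s_1}$, along a sequence $N_j$. Take $s_2>s_1$
and a limit $B_2$ of $X^{s_2}$ along a subsequence. Some finite sum $\psi$ of
$L_1$-limits of $X^{s_1}$ is positive on $R\setminus M$. For small $\eps>0$,
the function $H=B_2-B+\eps\psi$ is positive on $R$ and zero on $V_1$. Moreover,
$\lambda^n(B+H)$ is a supersolution.

Let $u$ equal $x^{s_1}$ on $R$. On $V_1$, let $u$ be a simple function between
$x^s$ and $x^{s_1}$. Lemma~\ref{lem:lift}(1) gives a supersolution $y$ on $R$
with leading term $(B+\delta H)\sigma$. For large $j$ we have
$y\ge x^{s_1}\ge x^s$ on level $N_j$ of $R$. Comparison gives $x^s\le y$ above
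that level. Hence $\limsup X^s\le B+\delta H$ on each type. Since $\delta$ and
$B$ were arbitrary, \eqref{eq:conv} follows.

\emph{Step 3: the simple supersolution.}
Shrink $J$ so that the sign of $\limsup X^s$ on each $L_2$-type is independent
of $s$. Let $R'$ be the union of the types where this sign is nonzero, and let
$V_2=V\setminus R'$. By~\eqref{eq:conv}, $|x^s|\asymp\sigma$ on $R'$ and
$x^s=o(\sigma)$ on $V_2$. By $(*)$, the set $R'$ meets every level.

Admissibility gives $x^{s'}-x^s\ge\kappa\sigma$ on $R'$. So~\eqref{eq:guard}
holds for every action at $V_2$ that has a successor in $R'$. As before, the
induction hypothesis applies to $V_2$. This proves (a).

For (b), take $s<s_1<s_2<s'$. Let $B$ and $B_2$ be $L_2$-limits of $X^{s_1}$
and $X^{s_2}$ along one sequence. Let $u$ equal $x^{s_1}$ on $R'$. On $V_2$,
let $u$ be a simple supersolution of that subsystem between $x^s$ and
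$x^{s_1}$. Apply Lemma~\ref{lem:lift}(1) with $H=B_2-B$ and $\delta=1/2$.
By~\eqref{eq:conv}, the resulting $y$ lies between $x^s$ and $x^{s'}$ at high
levels. It remains to check the actions at $V_2$ that have a successor in $R'$.
For these, \eqref{eq:guard} gives
$a\cdot y\le a\cdot x^{s'}\le-\kappa\sigma$, whereas $y=o(\sigma)$ on $V_2$.

Finally, there are at most three uses of the induction hypothesis. Each is for
a lexicographically smaller system with a computably bounded period. New
periods come from Lemmas~\ref{lem:min} and~\ref{lem:per} and from common
multiples. New degrees come from Lemma~\ref{lem:min}, or exceed an earlier
degree by at most one. The same recursion therefore computes the required
bound. \qed
\end{proof}

\subsection{Certificates for one-counter MDPs}\label{sec:density}

Fix a one-counter MDP and put $L=|Q|!$. In this subsection a type is an
$L$-type. A function is \emph{convergent} if it has a limit along every type.

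The positive actions define a finite MDP on $Q$ and a finite MDP on types. An
\emph{end component} is a strongly connected set of states together with
actions that stay in it~\cite{dA97}. Call a positive action \emph{inner} if it
belongs to an end component of the MDP on $Q$. The maximal end components of
the MDP on types are formed by exactly these actions.

Extend the positive actions to $Q\times\Z$, and call the connected components
of the graph of inner actions \emph{components}. The greatest common divisor of
the cycle displacements in an end component on $Q$ is either 0 or at most
$|Q|$. So every maximal end component on types is covered either by one
infinite component, or by finite components that are themselves end components.
All other configurations are singleton components.

\begin{lemma}\label{lem:conv}
Let $E$ be a union of types. Let $\mathcal A$ be an $L$-periodic set of actions
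at $E$, supported in $E$, that includes all inner actions at $E$. Let $u$ be
bounded, and superharmonic for $\mathcal A$ at high levels. Let $\rho\le u$ be
convergent. Suppose that every high finite component in $E$ contains a
configuration at which $u=\rho$, or at which a non-inner action of $\mathcal A$
is tight. Then $u$ is convergent on $E$.
\end{lemma}
\begin{proof}
Consider an infinite component, and let $c$ be the limsup of $u$ on it. Play
the inner actions uniformly at random. This walk changes level by at most one,
and almost surely leaves every bounded band of levels. It can travel
arbitrarily far in a direction only if some cycle has a displacement of that
sign. Suppose it is at a suitable fixed distance before a configuration $g$ of
the component, in such a direction. Then it hits $g$ within a bounded number of
steps with probability at least $\kappa$.

A high configuration has arbitrarily many well-separated configurations with
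$u>c-\eps$ both above and below it, all at high levels. The walk therefore hits
one of them, before it reaches low levels, with probability tending to~1. So
$u\to c$ on the component.

Let $\Delta$ be the difference between the limsup and the liminf of $u$ on each
type. It is constant on each maximal end component, since $u$ is constant on
each high finite component. Suppose that $\Delta>0$ on a class of translates of
a finite component. Follow a sequence of them along which $u$ tends to its
limsup. Infinitely many equalities $u=\rho$ would give $\Delta=0$. So one
non-inner action $a$ is tight infinitely often, and then
$\Delta\le a\cdot\Delta$.

If $\max\Delta>0$, the types attaining it are closed under inner actions and
these actions $a$. They then contain an end component that uses a non-inner
action, which is impossible. \qed
\end{proof}

\begin{theorem}\label{thm:density}
Let $\rho$ be a convergent function with values in $[0,1]$ on a one-counter
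MDP. For every configuration $v_0$ and every $\eps>0$ there is a simple
superharmonic function $y\ge\rho$ with $y(v_0)<\hat\rho(v_0)+\eps$. The size of
$y$ is computably bounded in $|Q|$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the set of convergent superharmonic functions $u$ with
$\inf(u-\rho)>0$ and $u(v_0)<\hat\rho(v_0)+\eps$. By minimality, $\hat\rho$
satisfies the hypothesis of Lemma~\ref{lem:conv}. So
$\hat\rho+\eps/2\in\mathcal U$.

A \emph{class} of $u$ is a maximal union of types on which $u$ has the same
limit. A class is \emph{good} if $u$ is simple on it, with size within the
bound that Lemma~\ref{lem:structure} yields for the systems $\Sigma$ below.
Choose $u\in\mathcal U$ with the largest number of classes, and among these
with the largest number of good classes. It suffices to show that all classes
are good. Suppose that a class $E$, with limit $c$, is not.

Call an action at $E$ \emph{internal} if it is supported in $E$. Inner actions
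are internal. Replace $u$ by $u-\delta|u-c|$ for a small $\delta>0$. This
preserves membership in $\mathcal U$, the classes, and their goodness. By
strict monotonicity and the kink at $c$, all non-internal actions at $E$ now
have slack at least some $\eta_0>0$ at high levels. Put $x=u-c$ on $E$.

\emph{Removing traps.}
Call an action a \emph{loop action} if it belongs to a finite end component of
$Q\times\Z$. Loop actions are inner. Call the connected components of their
graph \emph{cells}. A finite cell contains each control state at most once, so
it spans fewer than $|Q|$ levels. The function $x$ is constant on high finite
cells. It is also constant at high levels of each infinite cell, and so it is
zero there.

Define actions on $E$ as follows. A configuration in a finite cell receives all
internal non-loop actions of all configurations in its cell. A configuration in
an infinite cell keeps its own internal non-loop actions and receives the
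action of mass zero. Group every $|Q|$ consecutive levels into one, and call
the result $\Sigma$. A trap of $\Sigma$, together with the finite cells it
meets, would contain a finite end component that uses a non-loop action. So
$\Sigma$ has no trap. It is a system, except that some configurations may have
no action. At high levels, $x$ is a supersolution of $\Sigma$.

\emph{Gluing.}
From now on, levels are those of $\Sigma$. Fix $N$ so large that, from level
$N-2$ on, the statements above hold and $|x|$ is much smaller than $\eta_0$ and
than $\inf(u-\rho)$. Let $\gamma$ be concave, piecewise linear, and close to the
identity, with $\gamma(0)=0$ and slopes in $[1/2,3/2]$. Let $Y$ be a function
on $E$ such that:
\begin{itemize}
\item $Y=\gamma(x)$ on levels $\le N$, and $Y\le\gamma(x)$ above $N$;
\item $Y$ is a supersolution of $\Sigma$ above $N$;
\item above $N$, $|Y|$ is much smaller than $\eta_0$ and than $\inf(u-\rho)$.
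\end{itemize}
Replace $Y$ on each finite cell that reaches above $N$ by its minimum on that
cell. Let $u'=c+Y$ on $E$, and $u'=c+\gamma(u-c)$ elsewhere.

The function $u'$ is superharmonic. Where it equals $c+\gamma(u-c)$, this holds
because the other values were only lowered. At the remaining configurations,
internal non-loop actions are covered by $\Sigma$. Loop actions are covered
because $u'$ is constant on finite cells; on infinite cells $Y=0$, since
$0\le Y\le\gamma(0)$. Non-internal actions retain a positive slack.

Thus $u'\in\mathcal U$ if $Y$ is convergent. The other classes stay distinct,
and the good ones stay good. It remains to find $Y$ that splits $E$ or makes it
good.

Let $z$ be the least nonnegative solution in $\Sigma$ of
$z=\min(1,\min_a a\cdot z)$ above $N$ that equals $\one_{\{x\ne0\}}$ on level
$N$. It is constant on high finite cells and zero on infinite cells above $N$.
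Lemma~\ref{lem:conv}, applied to the internal actions, the function $-z$, and
the minorant $-1$, shows that $z$ is convergent. For small $s<0$, put
$\gamma_s(t)=t+s|t|$. In the first two cases below, take $\gamma=\gamma_s$, and
take $\kappa>0$ so small that $x-\kappa z\ge\gamma(x)$ on level $N$.

\emph{Case 1: the limit of $z$ is not constant on $E$.}
Take $Y=\min(\gamma(x),x-\kappa z)$ above $N$. For small $\kappa$, this
increases the number of classes.

\emph{Case 2: $z\to\zeta>0$.}
Then $E$ has no infinite cell, so all actions of $\Sigma$ have mass~1. Put
$b=-\kappa\zeta/2$. Choose $N_1>N$ with $x-\kappa z<b$ on level $N_1$. Let
$z_{N_2}$ be defined like $z$, but set to zero from level $N_2$ on. Then
$z_{N_2}\uparrow z$. So for large $N_2$ we have $x-\kappa z_{N_2}<b$ on level
$N_1$, and $\gamma(x)>b$ from level $N_2$ on. Put
\[
Y=\begin{cases}
\min(\gamma(x),\,x-\kappa z_{N_2}) & \text{on levels }N,\dots,N_1,\\
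\min(\gamma(x),\,x-\kappa z_{N_2},\,b) & \text{on levels }N_1,\dots,N_2,\\
b & \text{from level }N_2\text{ on.}
\end{cases}
\]
The formulas agree where they overlap, so $Y$ is a supersolution. It is
eventually constant, and the class becomes good.

\emph{Case 3: $z\to0$.}
Then every configuration has an action, and $\Sigma$ is a system. For small
$s<0$, the supersolution $\gamma_s(x)$ dominates the solution $-Kz$, by
comparison. Iterating the optimality equation downwards gives a solution $x^s$
between them that equals $\gamma_s(x)$ on level $N$.

For $s<s'$, write $\gamma_s=\chi\circ\gamma_{s'}$. The map $\chi$ is concave,
increasing, and positively homogeneous, and $\chi(t)\le t-\kappa|t|$.
Comparison gives $x^s\le\chi(x^{s'})$. So the family $(x^s)$ is admissible.

Take $s<s_1<s'$ in the interval given by Lemma~\ref{lem:structure}. Let $y$ be
a simple supersolution between $x^{s_1}$ and $x^{s'}$, from some level $N_1>N$
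on. By part (a) of that lemma, we may choose $N_1$ so that at each
configuration of this level either $x^s<x^{s_1}$ or $x^s=x^{s'}=0$. For small
$\eta>0$ we then have $\min(x^s+\eta,x^{s'})\le y$ on level $N_1$. Put
\[
Y=\begin{cases}
\min(x^s+\eta,\,x^{s'}) & \text{on levels }N,\dots,N_1,\\
\min(x^s+\eta,\,x^{s'},\,y) & \text{from level }N_1\text{ on,}
\end{cases}
\qquad \gamma=\min(\gamma_s+\eta,\gamma_{s'}).
\]
These satisfy the gluing conditions, and $Y=y$ at high levels. So the class
becomes good.

Each case contradicts the choice of $u$. \qed
\end{proof}

\subsection{MDPs with reachability objectives}

Fix a target $T\subseteq Q\times\{0\}$, and let $W^*=\{v:\val(v)=1\}$. A
configuration of level $n+1$ lies in $W^*$ if and only if the play can first
enter level $n$ inside $W^*$ with probability arbitrarily close to~1. This
condition is invariant under translation. So each level of $W^*$ is the same
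function of the preceding level. Hence $W^*$ is one of finitely many
\emph{candidates}: the sets $W\supseteq T$ that, from level $2^{|Q|}$ on, have
a period at most $2^{|Q|}$.

\para{Informal description of algorithm.}
If the value is not~1 throughout a candidate, then some certificate attains or
approaches its infimum over that candidate. We describe this situation by a
test that involves only the high-level part of the certificate and reachability
in a graph. The algorithm returns the largest candidate that passes the test.

\medskip
An action is \emph{$W$-safe} if it is supported in $W$. An \emph{obstruction}
for $W$ is a pair $(Y,Z)$ with the following properties.
\begin{enumerate}
\item $Y$ is simple, has size within the bound of Theorem~\ref{thm:density},
and is superharmonic at high levels.
\item $Z\subseteq W\setminus T$ is closed under $W$-safe actions.
\item At high levels, $Y=0$ on $Z$ and $Y>0$ on $W\setminus Z$.
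\item Either $Z\ne\emptyset$, or $Y$ tends to 0 along an infinite subset of
$W$.
\end{enumerate}

\begin{lemma}\label{lem:obstruction}
The set $W^*$ is the largest candidate without an obstruction.
\end{lemma}
\begin{proof}
Suppose that $W\not\subseteq W^*$. Theorem~\ref{thm:density} gives a simple
superharmonic $y\ge\one_T$ with $c=\inf_Wy<1$. Then $Y=y-c$ and
$Z=\{v\in W:y(v)=c\}$ form an obstruction.

Now suppose that $W^*$ has an obstruction, whose high-level conditions hold
from a level $N\ge1$ on. The function $u=1-\val$ vanishes exactly on $W^*$, and
$-u$ is superharmonic. Put
\[
G=-u+\eta'\one_{Z^c},\qquad Y'=-u/2+\eta Y.
\]
Choose $\eta>0$ so that $Y'>-u$ on level $N$ outside $W^*$. The same strict
inequality holds on that level of $W^*\setminus Z$. So for small $\eta'>0$ we
have $G\le Y'$ on level $N$.

The function $G$ is superharmonic outside $Z$. At a configuration of $Z$, safe
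actions give $a\cdot G=0$, and unsafe actions have $a\cdot u>0$. So for small
$\eta'$, the function $G$ is also superharmonic on the levels $\le N$ of $Z$.

Let $x=G$ up to level $N$, and $x=\min(G,Y')$ above it. Above $N$ we have
$x=Y'=0$ on $Z$. Hence $x$ is superharmonic everywhere. It is bounded below by
some $-K$, and it equals $\eta'$ on $T$. Therefore
$\val\le(x+K)/(\eta'+K)$. By property~4, $x<\eta'$ somewhere in $W^*$. This is
a contradiction. \qed
\end{proof}

It remains to decide whether a candidate $W$ has an obstruction. Fix a common
period of $W$ and of all simple functions of the allowed size. Enumerate the
sets $Z_\infty$ of types that could form the high-level part of $Z$. Given
$Z_\infty$, the existence of $Y$, with or without the second alternative in
property~4, is a first-order statement over the reals. Indeed, eventual signs
are found by comparing finitely many rates, degrees, and coefficients. Such
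statements are decidable~\cite{Tar51}.

The reachability relation of $W$-safe actions is that of a one-counter
automaton. It is effectively Presburger-definable by Parikh's
theorem~\cite{Par66}, applied to a pushdown automaton that reads the initial
and final counter values in unary. If $Z_\infty\ne\emptyset$, a suitable $Z$
exists exactly when, for some $N$, the set reachable from the levels $\ge N$ of
$Z_\infty$ avoids $T$ and agrees with $Z_\infty$ at high levels. If
$Z_\infty=\emptyset$, a nonempty $Z$ exists exactly when some configuration of
$W$ has a finite reachable set that avoids $T$. Both conditions are Presburger
sentences. We obtain the following result.

\begin{theorem}\label{thm:one}
Given a one-counter MDP and a reachability objective, the set of configurations
with value~$1$ is ultimately periodic and computable. In particular, limit-sure
selective termination is decidable.
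\end{theorem}

\subsection{MDPs with limsup and liminf objectives}\label{sec:limsup}

Fix a Muller payoff $\Phi$. We compute the payoffs that can be secured by
returning to a configuration forever, and those that can be secured by letting
the counter diverge. They become the rewards of a stopping problem.

\para{Transformation to a stopping problem.}
Call $v$ \emph{$A$-recurrent} if, with probability arbitrarily close to~1, the
player can return from $v$ to $v$ in at least one step, visiting exactly the
control states in $A$ and never going below level $|v|$. For $|v|\ge1$ this
does not depend on the level. It is decidable by Theorem~\ref{thm:one}: record
the visited control states in the control, and redirect forbidden moves to a
sink. Let $f(v)$ be the largest $\Phi(A)$ for which $v$ is $A$-recurrent, or 0
if there is none.

Call an end component of the finite MDP on $Q$ \emph{rising} if some strategy
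in it has a positive mean counter increment. This is decided by linear
programming. Let $g(q)$ be the largest $\Phi(A)$ over the state sets $A\ni q$
of rising end components, or 0 if there is none.

In each rising end component $A$, fix a rational memoryless strategy that uses
all its actions and has a positive mean increment. Let $s_A(v)$ be the
probability that this strategy never visits level~0 from $v$, and put
$s_A(v)=0$ outside $A$. These probabilities are computable~\cite{EKM04}, and on
$A$ they tend to~1. So the function
\[
\rho(v)=\max\bigl(f(v),\ \max_A\Phi(A)\,s_A(v)\bigr)
\]
is computable and convergent.

\begin{lemma}\label{lem:stop}
Let $y\ge f$ be bounded and superharmonic, with $\liminf_n y(q,n)\ge g(q)$ for
all $q$. Then $\val\le y$. Moreover, $\val=\hat\rho$.
\end{lemma}
\begin{proof}
Fix a strategy. Along the play, $y$ is a bounded supermartingale. It suffices
to show that its limit is almost surely at least $\Phi(\Inf)$.

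Consider the plays on which the counter tends to infinity. Almost surely, the
control states and actions used infinitely often form an end
component~\cite{dA97}. In an end component that is not rising, there is a
potential $\phi$ for which $n+\phi(q)$ is a supermartingale with bounded
increments. Such a process almost surely does not tend to $+\infty$. So the end
component is almost surely rising, and the limit of $y$ is at least
$\Phi(\Inf)$.

On every other play there are $v$, $A$, and $t$ with the following property.
From time $t$ on, the play stays in $A$ and at levels $\ge|v|$, and it visits
$v$ and all states of $A$ infinitely often. There are countably many such
events. On each of them, its conditional probability tends to~1 almost surely,
by L\'evy's zero-one law. The continuation strategies at the visits to $v$ then
show that $v$ is $A$-recurrent. So $y(v)\ge\Phi(A)$, and the limit of $y$ is
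again at least $\Phi(\Inf)$.

The first assertion applies to $y=\hat\rho$. Conversely, $\val$ is
superharmonic. It dominates $f$, by repeating returns with summable error
probabilities, and it dominates each $\Phi(A)s_A$. Hence $\val\ge\hat\rho$.
\qed
\end{proof}

\para{The algorithm.}
Finite-horizon iteration from $\rho$ gives computable lower bounds that
converge to $\val(v_0)$. For upper bounds, enumerate a size, a level $N$, and a
rational $b$. Ask for a simple $y$ of that size, given by a table on the levels
below $N$ and by its formulas from $N$ on, that satisfies $y(v_0)\le b$ and the
hypotheses of Lemma~\ref{lem:stop}.

The inequalities above level $N$ say that finitely many exponential polynomials
are nonnegative. After collecting like terms, we require of each that it is
zero or has a positive term with two properties. At $n=N$, this term is at
least the sum of the absolute values of the others. Its ratio to the absolute
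value of each other term is nondecreasing for $n\ge N$. These conditions are
semialgebraic in the coefficients and rates, so the question is
decidable~\cite{Tar51}.

The conditions imply the inequalities. Conversely, every simple function that
satisfies the inequalities meets the conditions when $N$ is large enough. By
Theorem~\ref{thm:density}, the accepted bounds $b$ have infimum $\val(v_0)$. We
run both searches until their bounds are close enough.

\begin{theorem}\label{thm:approx}
Given a one-counter MDP, a Muller payoff, a configuration $v_0$, and a rational
$\eps>0$, one can compute a rational number within $\eps$ of $\val(v_0)$. This
applies in particular to limsup, liminf, parity, reachability, and selective
termination objectives.
\end{theorem}

\subsection{Games with limsup and liminf objectives}

Fix a rational $\eps\in(0,1/2)$ and a deterministic two-counter machine. The
machine starts with both counters zero and stays at its halting instruction
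once it reaches it. We construct a game whose value is at least $1-\eps$ if the
machine halts, and at most $\eps$ otherwise.

\para{A monotone simulation.}
Let $c\in\{\eps,1-\eps\}$. Represent true by $\top=1-c$ and false by $\bot=-c$.
Put $b=2(1-\eps)/\eps$. Then $\top/|\bot|$ lies in $[2/b,b/2]$, and $b\ge2$. We
encode a machine configuration by a vector of real \emph{signals}:
\begin{itemize}
\item the two constants $\top$ and $\bot$;
\item for each instruction, a truth value saying whether it is the current one,
together with its negation;
\item for each counter $j$, with value $c_j$, the numbers
$p_j=b^{-2c_j}\top$ and $n_j=b^{-2c_j}\bot$.
\end{itemize}
Initially every signal is $\top$ or $\bot$.

Let $[t]=\max(\bot,\min(\top,t))$. If $c_j=0$, then $bp_j+\bot\ge\top$ and
$bn_j+\top\le\bot$. If $c_j>0$, then $bp_j+\bot\le\bot/2$ and
$bn_j+\top\ge\top/2$. So $[2(bp_j+\bot)]$ is the truth value of $c_j=0$, and
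$[2(bn_j+\top)]$ is its negation.

A \emph{case} $i$ consists of an instruction and the outcomes of the zero
tests. Using $\min$ and $\max$, we can compute the truth value $e_i$ of every
case and its negation $\bar e_i$. In the same way we obtain the next
instruction signals. If case $i$ changes counter $j$ by $d_{ij}$, the next
counter signals are
\[
p_j'=\max_i\min\bigl(e_i,\ b^{-2d_{ij}}p_j\bigr),\qquad
n_j'=\min_i\max\bigl(\bar e_i,\ b^{-2d_{ij}}n_j\bigr).
\]
Thus one machine step is a map $\Gamma$ built from $\min$, $\max$, and linear
combinations with positive rational coefficients. The map is positively
homogeneous, and it is the same for both values of $c$.

\para{The game.}
For some rational $\kappa>0$, every coordinate of $\kappa\Gamma$ is the value
of a finite acyclic game whose leaves carry input signals or~0. This follows by
induction on the expression. A maximum is a move of player~1, and a minimum is
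a move of player~2. A linear combination, suitably scaled, is a random move
whose remaining probability goes to~0. Further random moves to~0 make the
scaling factors equal.

Introduce a control state for each signal, from which the corresponding acyclic
game is played. At a leaf that carries a signal, decrement the counter and move
to the state of that signal. At a leaf that carries~0, move to a state
\emph{restart} without changing the counter. At \emph{restart}, player~1 may
increment the counter, decrement it, or move to the signal of the halting
instruction. Level~0 is absorbing, and the target consists of the signals whose
initial value is $\top$. The play starts at \emph{restart} on level~1.

A \emph{trial} begins when player~1 leaves \emph{restart} at some level $n$. It
ends within a bounded number of steps in a win, a loss, or a restart. Assign
these outcomes the payoffs $1-c$, $-c$, and~0. By backward induction and
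homogeneity, the value of the trial is $\kappa^n\top$ if the machine halts
within $n$ steps, and $\kappa^n\bot$ otherwise.

Suppose that the machine halts within $n\ge1$ steps, and take $c=1-\eps$.
Player~1 repeats the trial from level $n$ and plays it optimally. Each trial is
won with probability at least $\kappa^n$, so some trial is decisive almost
surely. Summing the expected payoffs of the trials gives
$(1-c)\Pr(\text{win})\ge c\Pr(\text{loss})$. Hence $\Pr(\text{win})\ge1-\eps$.

Suppose that the machine does not halt, and take $c=\eps$. Player~2 plays every
trial optimally. Summing now gives
$(1-c)\Pr(\text{win})\le c\,(1-\Pr(\text{win}))$. Hence
$\Pr(\text{win})\le\eps$. Since halting is undecidable, we obtain the following
result.

\begin{theorem}\label{thm:games}
For every $\eps\in(0,1/2)$, it is undecidable whether a one-counter stochastic
game with a selective termination objective has value at least $1-\eps$ or at
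most $\eps$, given that one of the two holds. The same is true for limsup
objectives and for liminf objectives with rewards in $\{0,1\}$.
\end{theorem}

\begin{thebibliography}{18}

\bibitem{AMNR25}
M.~Ajdar\'ow, J.C.A.~Main, P.~Novotn\'y, and M.~Randour.
Taming infinity one chunk at a time: Concisely represented strategies in
one-counter MDPs. In \emph{ICALP}, 2025.

\bibitem{Bla62}
D.~Blackwell. Discrete dynamic programming.
\emph{Annals of Mathematical Statistics}, 33, 1962.

\bibitem{BBE10}
T.~Br\'azdil, V.~Bro\v{z}ek, and K.~Etessami.
One-counter stochastic games. In \emph{FSTTCS}, 2010. arXiv:1009.5636.

\bibitem{BBEK13}
T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, and A.~Ku\v{c}era.
Approximating the termination value of one-counter MDPs and stochastic games.
\emph{Information and Computation}, 222, 2013. arXiv:1104.4978.

\bibitem{BBEKW10}
T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era, and D.~Wojtczak.
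One-counter Markov decision processes. In \emph{SODA}, 2010.

\bibitem{CH08}
K.~Chatterjee and T.A.~Henzinger.
Probabilistic systems with limsup and liminf objectives.
arXiv:0809.1465, 2008.

\bibitem{CD60}
G.~Choquet and J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$.
\emph{C.~R. Acad. Sci. Paris}, 250, 1960.

\bibitem{CL89}
A.~Condon and R.J.~Lipton.
On the complexity of space bounded interactive proofs. In \emph{FOCS}, 1989.

\bibitem{DM23}
M.~Dantam and R.~Mayr.
Approximating the value of energy-parity objectives in simple stochastic games.
In \emph{MFCS}, 2023. arXiv:2307.05762.

\bibitem{dA97}
L.~de~Alfaro. \emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem{EKM04}
J.~Esparza, A.~Ku\v{c}era, and R.~Mayr.
Model checking probabilistic pushdown automata. In \emph{LICS}, 2004.

\bibitem{EY15}
K.~Etessami and M.~Yannakakis.
Recursive Markov decision processes and recursive stochastic games.
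\emph{Journal of the ACM}, 62, 2015.

\bibitem{GG04}
S.~Gaubert and J.~Gunawardena.
The Perron--Frobenius theorem for homogeneous, monotone functions.
\emph{Transactions of the AMS}, 356, 2004.

\bibitem{MS96}
A.~Maitra and W.~Sudderth. \emph{Discrete Gambling and Stochastic Games}.
Springer, 1996.

\bibitem{Par66}
R.J.~Parikh. On context-free languages. \emph{Journal of the ACM}, 13, 1966.

\bibitem{PB24}
J.~Piribauer and C.~Baier.
Positivity-hardness results on Markov decision processes.
\emph{TheoretiCS}, 3, 2024.

\bibitem{Tar51}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Zij87}
W.H.M.~Zijm. Asymptotic expansions for dynamic programming recursions with
general nonnegative matrices.
\emph{Journal of Optimization Theory and Applications}, 54, 1987.

\end{thebibliography}
\end{document}
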